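# Trading Repeated Reports for Privacy Budget under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), an iterative analysis can hear from each user once, or it can return to her several times and split her privacy budget among the visits. We determine exactly what the extra visits are worth. First, we show that $m$ adaptively requested reports with budgets $\epsilon_1,\dots,\epsilon_m$ can always be replaced by a single report with budget $\epsilon'$ if and only if $\sum_j(1-e^{-\epsilon_j})\le 1-e^{-\epsilon'}$. The replacement uses the same users and reproduces the distribution of the whole transcript on every dataset. We also find the exact budget for every larger number of reports. In particular, all protocols that split a total budget $\epsilon$ can be run with $k$ reports per user and a common finite budget exactly when $k>\epsilon$, and the least such budget is $k\ln\frac{k}{k-\epsilon}$. Then, for users drawn from a population, we show that a second report can reduce the number of users by a factor $\Omega(e^\epsilon/\epsilon)$, which matches the known upper bound up to a factor $O(\epsilon)$. As a case study, we give an explicit one-report implementation of multi-epoch stochastic gradient descent (SGD).

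## I. Introduction

In local differential privacy [2], [3], users randomize their own data before an aggregator sees it. Many analyses in this model are iterative, and each question depends on the answers to earlier ones. The designer must therefore decide how often a user takes part. If she answers several questions, her budget is divided among them. If she answers only one, that answer receives the whole budget, and her device never has to be reached again.

Wang et al. [1] meet this choice twice. For multidimensional data, they show that sampling a few attributes is better than dividing the budget among all of them. For SGD, they compare noise levels and conclude that each user should take part in at most one iteration. Their calculation concerns one algorithm, and it raises a general question: *can a protocol that splits the budget over time always be replaced by one in which each user reports once, and at what price?*

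The best answer we know of is due to Joseph, Mao, Neel and Roth [4]. They assume that the users' tuples are independent samples from one distribution, and they simulate a protocol with $n$ users and total budget $\epsilon$ by a one-report protocol with budget $3\epsilon$ and $O(e^\epsilon n)$ users. Since this method recruits new users, it does not apply to a fixed dataset, which is the setting of [1]. It also leaves open whether any loss is necessary.

This paper determines the price exactly. Call $c=1-e^{-\epsilon}$ the *strength* of a report with budget $\epsilon$. Budgets add when reports are composed. We show that strengths add when adaptively requested reports are merged into one. Table I summarizes the results.

**TABLE I.** The least total budget with which every protocol of a given kind can be simulated on the same users. Here $c_j=1-e^{-\epsilon_j}$. An entry is infinite if the argument of its logarithm is not positive.

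| Original protocol | Reports allowed per user | Least total budget |
|---|---|---|
| Budgets $\epsilon_1,\dots,\epsilon_m$ | $1$ | $-\ln\big(1-\sum_j c_j\big)$ |
| Budgets $\epsilon_1,\dots,\epsilon_m$ | $k<m$ | $E_k$ in Equation (2); finite iff $\sum_j c_j<k$ |
| $\epsilon$ split into $m$ equal parts | $k<m$ | $-k\ln\big(1-\frac mk(1-e^{-\epsilon/m})\big)$ |
| Any adaptive split of $\epsilon$ | $k$ | $-k\ln(1-\epsilon/k)$ |

The upper bounds are exact simulations that hold for every dataset and add no rounds. The lower bounds hold against any number of rounds, and against simulations with total variation error as large as $0.99$. They have three consequences.

First, at high privacy, the advice of [1] is nearly right for every task: one report with budget $-\ln(1-\epsilon)=\epsilon+\epsilon^2/2+\cdots$ can do whatever any split of $\epsilon$ can do. Second, reporting once is never free in general: for every $\epsilon>0$, each additional report gives strictly more power. Third, there is a threshold at every integer. Exactly $\lfloor\epsilon\rfloor+1$ reports are needed to simulate all splits of $\epsilon$, and no finite increase in budget compensates for having fewer.

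We also show that the exponential dependence on $\epsilon$ in [4] is necessary, even for protocols with two rounds.

Section II gives definitions. Section III presents the simulation, and Section IV proves that it is optimal. Section V treats users drawn from a population. Section VI applies the simulation to SGD. Section VII discusses related work, and Section VIII concludes.

## II. Preliminaries

There are $n$ users, and user $i$ holds a tuple $t_i$ from an arbitrary domain. A *randomizer* is a family of densities $q(z\mid t)$ with respect to a common measure, which is counting measure for discrete outputs. It has *budget* $\epsilon$ if $q(z\mid t)\le e^\epsilon q(z\mid t')$ for all $z,t,t'$. We assume throughout that the functions involved, including $\sup_t q(z\mid t)$, are measurable.

In each step of a *protocol*, the aggregator chooses a user and a randomizer with a declared budget. The choice may depend on the aggregator's coins and on all earlier reports. The user applies the randomizer to her tuple with fresh coins and sends the result, which we call a *report*. The number of steps is bounded. The *transcript* consists of the aggregator's coins and all reports.

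**Definition 1.** A protocol has *schedule* $(\epsilon_1,\dots,\epsilon_m)$, where every $\epsilon_j>0$, if each user reports at most $m$ times and her $j$-th report has budget $\epsilon_j$. It is *$\epsilon$-splitting* if, in every execution, each user's budgets sum to at most $\epsilon$; these budgets may be chosen adaptively. An *$(\epsilon,k)$-protocol* is an $\epsilon$-splitting protocol with at most $k$ reports per user.

By composition, an $\epsilon$-splitting protocol satisfies $\epsilon$-LDP [7]. Such protocols are called compositional in [4]. The $(\epsilon,1)$-protocols are the sequentially interactive $\epsilon$-LDP protocols.

**Definition 2.** A protocol $\Pi'$ *simulates* $\Pi$ if, for every dataset $(t_1,\dots,t_n)$, the output of $\Pi'$ has the same distribution as the transcript of $\Pi$.

The budget of $\Pi'$ covers everything its aggregator sees, including information that does not appear in the simulated transcript.

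We now define the quantity in Table I. Fix a schedule and an integer $1\le k<m$. Let $c_j=1-e^{-\epsilon_j}$, and let $c_{(1)}\ge\dots\ge c_{(m)}$ be these numbers in sorted order. There is a unique $\theta>0$ with

$$\sum_{j=1}^m\min\{c_j/\theta,\,1\}=k, \tag{1}$$

because the left side equals $m$ for $\theta\le c_{(m)}$ and then decreases strictly and continuously to $0$. Evaluating it at $1$ shows that $\theta<1$ exactly when $\sum_jc_j<k$. Define

$$E_k=\begin{cases}\displaystyle\sum_{j=1}^k\ln\frac1{1-\max\{c_{(j)},\theta\}},&\text{if }\sum_jc_j<k,\\[2mm] \infty,&\text{otherwise.}\end{cases} \tag{2}$$

If $\rho$ is the number of strengths that exceed $\theta$, then (1) gives $\rho<k$ and

$$\sum_{j>\rho}c_{(j)}=(k-\rho)\theta. \tag{3}$$

Thus the $\rho$ largest strengths are kept, and the others are spread evenly over $k-\rho$ reports. For $k=1$ we have $\theta=\sum_jc_j$. For $m$ equal parts of $\epsilon$ we have $\theta=\frac mk(1-e^{-\epsilon/m})$.

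## III. Collecting Fewer Reports

Section III-A reviews existing approaches. Section III-B shows how to change the strength of a randomizer. Section III-C simulates one report, and Section III-D simulates whole protocols.

### A. Existing Solutions

**Bundling.** If all questions are known in advance, a user can send her answers together at no extra cost. This is impossible when later questions depend on other users' responses to her earlier answers.

**Sampling.** Wang et al. [1] ask a user for a few random attributes and rescale the answers. This preserves expectations. It does not preserve the distribution of the answers, on which the later questions of a general protocol depend.

**Skipping reports.** A randomizer with a small budget is a mixture of a data-independent distribution and a randomizer with a larger budget [4], [6]. The aggregator can therefore often invent the report itself. However, if it decides this independently at each step, it sometimes contacts the same user $m$ times. Joseph et al. [4] assign every contact to new users, and use rejection sampling to make them consistent with the past.

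Our method keeps the same user and makes the decisions to contact her dependent, so that she is never contacted more than $k$ times. This dependence would distort the transcript. The user removes the distortion by adjusting her answer according to how likely the earlier simulated reports are under her true tuple.

### B. Changing the Strength of a Randomizer

Let $q$ have budget $\epsilon>0$ and strength $c=1-e^{-\epsilon}$. Put $g(z)=\sup_tq(z\mid t)$, and discard outputs with $g(z)=0$. Since $(1-c)g\le q\le g$, we can write

$$q(z\mid t)=g(z)\big(1-cf(z,t)\big),\qquad 0\le f\le1.$$

Let $G=\int g$, so that $1\le G\le e^\epsilon$. Since $q$ integrates to one, $A=\int gf=(G-1)/c$ does not depend on $t$, and $0\le A\le G$. For $s\in[0,1)$, define

$$Z_s=G-sA,\qquad q_s(z\mid t)=\frac{g(z)\big(1-sf(z,t)\big)}{Z_s},\qquad \varphi(s)=\frac s{Z_s}. \tag{4}$$

Each $q_s$ is a randomizer. Moreover, $Z_c=1$, $q_c=q$, and $q_0=g/G$ does not depend on $t$.

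**Lemma 1.** *The following hold.*

1. *For any function $\gamma(t)\in[0,1]$, the randomizer $\gamma(t)q_s+(1-\gamma(t))q_0$ has budget $-\ln(1-s)$.*
2. *We have $q_s=q_0+\varphi(s)\,g\cdot(A/G-f)$. The function $\varphi$ is increasing and convex, and $\varphi(0)=0$.*

*Proof.* We have $(1-s)G\le Z_s\le G$. Hence both $q_s(z\mid t)$ and $q_0(z)$ lie between $(1-s)g(z)/Z_s$ and $g(z)/Z_s$, and so does any mixture of them. This proves the first claim. For the second,

$$q_s-q_0=g\,\frac{(1-sf)G-(G-sA)}{GZ_s}=\varphi(s)\,g\cdot(A/G-f).$$

Finally, $\varphi'(s)=G/Z_s^2$ is positive and nondecreasing. ∎

### C. Voucher Mechanism

Give each user $k$ portions of budget, $\epsilon'_1,\dots,\epsilon'_k$. A *voucher* of this user is a random set $V\subseteq\{1,\dots,k\}$ of unspent portions. It may be empty. Its strength is

$$S(V)=1-\exp\Big(-\sum_{l\in V}\epsilon'_l\Big).$$

The aggregator knows the actual set, but the simulated transcript does not record it. Each voucher also has a *face value* in $[0,1)$, which is determined by the simulated transcript. We maintain three invariants for every dataset.

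- **(I1)** A user's vouchers are pairwise disjoint and contain no spent portion.
- **(I2)** Given the simulated transcript, all vouchers of all users are independent. The conditional distribution of a voucher is a known function of that transcript and its owner's tuple $t$. We write $\mathbb E_t$ for expectation under this distribution.
- **(I3)** For every $t$, $\mathbb E_t[S(V)]$ is at least the face value of $V$.

Initially, the vouchers are the sets $\{l\}$, with face values $1-e^{-\epsilon'_l}$. Empty vouchers with face value $0$ may be added at any time.

A *pool* of vouchers with face values $s_1,\dots,s_h$ is their union, with face value $1-\prod_l(1-s_l)$. Its strength is $1-\prod_l(1-S(V_l))$, so it satisfies (I3) by independence. The pool of no vouchers is empty and has face value $0$.

To simulate a report of strength $c$, we select a collection $\mathcal C$ of the user's vouchers and two *plans*, based only on the simulated transcript. Plan $r\in\{1,2\}$ spends a pool $V_r$ with face value $a_r$ and keeps a pool $W_r$ with face value $b_r$. The pools $V_r$ and $W_r$ are formed from disjoint subcollections of $\mathcal C$. We require

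$$a_1\ge c>a_2,\qquad b_1\le b_2. \tag{5}$$

Algorithm 1 chooses between the plans at random.

> **Algorithm 1: Voucher Mechanism for One Report.**
>
> **input:** a randomizer $q$ of strength $c$, a collection $\mathcal C$, and two plans satisfying (5).
>
> **output:** a simulated report $z$.
>
> 1. Let $p_1=(c-a_2)/(a_1-a_2)$ and $p_2=1-p_1$.
> 2. The aggregator picks plan $r$ with probability $p_rZ_{a_r}$.
> 3. If $V_r$ is empty, the aggregator draws $z$ from $q_0$ without contacting the user.
> 4. Otherwise, the user computes $\gamma=\varphi(a_r)/\mathbb E_t[\varphi(S(V_r))]$ from her tuple $t$, with $0/0=0$. She sends $z$ drawn from $\gamma\,q_{S(V_r)}+(1-\gamma)q_0$. This spends the portions in $V_r$.
> 5. Replace $\mathcal C$ by the single voucher $W_r$, with face value $p_1b_1+p_2b_2$.
> 6. Append $z$, but not $r$, to the simulated transcript.

The probabilities in Line 2 sum to $Z_c=1$, because $Z_s$ is affine in $s$ and $p_1a_1+p_2a_2=c$. In Line 4, the density $q_{S(V_r)}$ uses the actual strength of the pool, whereas $\gamma$ uses its conditional distribution from (I2).

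**Lemma 2.** *Suppose that (I1)–(I3) hold. Given the simulated transcript so far, the output of Algorithm 1 has density $q(z\mid t)$. A report sent in Line 4 has budget $\sum_{l\in V_r}\epsilon'_l$. Afterwards, (I1)–(I3) hold again.*

*Proof.* By Jensen's inequality and (I3),

$$\mathbb E_t[\varphi(S(V_r))]\ge\varphi\big(\mathbb E_t[S(V_r)]\big)\ge\varphi(a_r).$$

Thus $\gamma\in[0,1]$ for every $t$, and the budget claim follows from Lemma 1(1).

Fix the dataset and condition on the simulated transcript so far. The choice of $r$ is independent of the vouchers. Given $r$ and $V_r$, Lemma 1(2) shows that $z$ has density

$$q_0+\gamma\,\varphi(S(V_r))\,g\cdot(A/G-f).$$

This formula also holds when $V_r$ is empty. Averaging over $V_r$ gives $q_{a_r}$. Hence the joint density of $(r,z)$ is

$$p_rZ_{a_r}q_{a_r}(z\mid t)=p_r\,g(z)\big(1-a_rf(z,t)\big).$$

Summing over $r$ gives $g(1-cf)=q$, as required. It also follows that

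$$\Pr[r=1\mid z]=p_1\,\frac{1-a_1f(z,t)}{1-cf(z,t)}\le p_1, \tag{6}$$

since $a_1\ge c$.

Given $r$, the output depends on the vouchers only through $V_r$, so it is independent of $W_r$. Given $z$, the new voucher is therefore a mixture of the old distributions of $W_1$ and $W_2$, with the weight on $W_1$ given by (6). As $b_1\le b_2$, its expected strength is at least $p_1b_1+p_2b_2$. This proves (I3).

This mixture depends only on $t$ and the extended transcript. The vouchers outside $\mathcal C$ are independent of $(\mathcal C,r,z)$, so their joint distribution is unchanged and they are independent of the new voucher. This proves (I2). Finally, $W_r$ is disjoint from $V_r$ and from the user's other vouchers, which proves (I1). ∎

### D. Simulating a Protocol

To simulate $\Pi$, the aggregator draws the coins of $\Pi$ and runs it, answering each request by Algorithm 1. A request with budget zero is answered without the user. By Lemma 2 and induction, the simulation is exact. By (I1), each user sends at most $k$ reports, with total budget at most $\sum_l\epsilon'_l$. She is contacted only when $\Pi$ would contact her, so no rounds are added.

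It remains to show that suitable plans always exist. For nonnegative lists $\mathbf c$ and $\mathbf s$, padded with zeros, write $\mathbf c\prec_w\mathbf s$ if, for every $h$, the $h$ largest entries of $\mathbf c$ sum to no more than the $h$ largest entries of $\mathbf s$. This relation is weak majorization [9].

**Theorem 1.** *Let $k<m$ and $\sum_jc_j<k$. Every protocol with schedule $(\epsilon_1,\dots,\epsilon_m)$ is simulated by an $(E_k,k)$-protocol.*

*Proof.* Choose the portions so that the initial face values are $\max\{c_{(l)},\theta\}$ for $l\le k$. Their budgets sum to $E_k$. For each user, we maintain $\mathbf c\prec_w\mathbf s$, where $\mathbf c$ lists the strengths of her remaining scheduled reports and $\mathbf s$ lists her face values. Initially, the required inequalities hold term by term for $h\le k$. They hold for $h>k$ because the two lists have equal sums, by (3).

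Suppose that her next report has strength $c$. Sort the face values as $s_1\ge s_2\ge\cdots$, including an empty voucher at the end. Since $s_1\ge c>0$, there is an $l$ with $s_l\ge c>s_{l+1}$. Let $\mathcal C$ consist of vouchers $l$ and $l+1$. Plan 1 spends voucher $l$ and keeps voucher $l+1$, and plan 2 does the reverse. Then (5) holds. The new face value is $s_l+s_{l+1}-c$, which lies between $s_{l+1}$ and $s_l$.

For $h<l$, the $h$ largest face values are unchanged, so the required inequality persists. For $h\ge l$, they now sum to $s_1+\dots+s_{h+1}-c$. Any $h$ remaining strengths, together with $c$, are $h+1$ entries of the old list $\mathbf c$. They therefore sum to at most $s_1+\dots+s_{h+1}$, and the inequality again persists. ∎

The next result needs no advance knowledge of the number or sizes of the parts.

**Theorem 2.** *Let $k>\epsilon$. Every $\epsilon$-splitting protocol is simulated by a $\big(k\ln\frac k{k-\epsilon},\,k\big)$-protocol.*

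*Proof.* Start with $k$ vouchers of face value $\epsilon/k$. Their budgets sum to $k\ln\frac k{k-\epsilon}$. We maintain that a user's face values $s_1,s_2,\dots$ sum to at least her unspent budget in the original protocol.

Suppose that her next report has budget $x>0$, and let $c=1-e^{-x}$. Then $\prod_l(1-s_l)\le e^{-\sum_ls_l}\le1-c$. Let $h$ be the least index with $\prod_{l\le h}(1-s_l)\le1-c$, and let $\mathcal C$ consist of the first $h$ vouchers. Plan 1 spends all of them and keeps the empty pool. Plan 2 spends the first $h-1$ and keeps voucher $h$. Then (5) holds.

The sum of the face values drops by $y=\sum_{l<h}s_l+p_1s_h$. The equation $p_1a_1+p_2a_2=c$ gives

$$e^{-x}=(1-p_1s_h)\prod_{l<h}(1-s_l)\le e^{-y}.$$

Hence $y\le x$, and the invariant is preserved. ∎

## IV. Optimality of the Budget

We now show that no smaller budget suffices. The hard task has $m$ stages, and the question in each stage is determined by all answers chosen in the earlier stages. A report helps with a stage only if it arrives after the question has been narrowed down, but before the answer has. These time intervals are disjoint, so each report helps with only one stage.

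### A. When a Report Can Help

Consider a finite rooted tree of depth $m$ and independent random *tables* $F_i$. Each table assigns an independent uniform symbol $F_i(v)$ from an alphabet of size $D$ to every node $v$. Each edge $(v,v')$, from parent to child, carries a set $I$ of at most $w$ table indices and a symbol $z_i$ for every $i\in I$. Its number of *hits* is

$$H(v,v')=\#\{i\in I:z_i=F_i(v)\}.$$

An aggregator receives $N$ reports and then outputs a leaf. Each report applies a randomizer of budget at most $\epsilon'$ to one table. The table and the randomizer may depend on earlier reports and on coins independent of the tables. The *history* at time $s$ consists of the first $s$ reports and all coins tossed so far, and the history at time $N$ determines the output. Shorter executions are padded with empty reports.

**Lemma 3.** *Let $\eta,\beta\in(0,1)$ and $M=\lceil(m+1)(1+N^2\epsilon'/(2\eta^2))\rceil$. There is a rule that marks nodes, based on the current history, with the following properties. Write $T(v)$ for the time at which $v$ is marked.*

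1. *At most $M$ nodes are marked. They include the output leaf, and a parent is marked no later than its child.*
2. *With probability at least $1-\beta$, every edge $(v,v')$ with $v'$ marked satisfies*

$$H(v,v')\ge\frac1D\sum_{i\in I}e^{-x_i}-\eta w-1-\sqrt{\tfrac w2\ln(M/\beta)}, \tag{7}$$

*where $x_i$ is the total budget of the reports on table $i$ at times in $(T(v),T(v')]$.*

*Proof.* The likelihood of a history is a product of functions of single tables, so the tables are independent given the history. By Bayes' rule, a report with budget $x$ on table $i$ multiplies the posterior probability of each value of $F_i$ by a factor in $[e^{-x},e^x]$. It leaves the posteriors of the other tables unchanged.

Call $v$ *heavy for $i$* if some symbol has posterior probability less than $1/D-\eta$ of being $F_i(v)$. Mark the root at time $0$. Mark a node and its ancestors as soon as it is heavy for some table. At time $N$, also mark the output leaf and its ancestors.

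The posterior of one table has KL divergence at most $N\epsilon'$ from its prior. The prior is a product distribution, so the divergences of the marginals $F_i(v)$ sum to at most $N\epsilon'$. By Pinsker's inequality, each heavy node contributes at least $2\eta^2$. One report therefore creates at most $N\epsilon'/(2\eta^2)$ heavy nodes. Counting all reports, the output leaf and all ancestors proves the first claim.

Now consider a marked node $v'$ with parent $v$. If $T(v)=0$, every $F_i(v)$ is uniform at time $T(v)$. Otherwise, $v$ was not heavy at time $T(v)-1$, and only one posterior changed at time $T(v)$. In both cases, at time $T(v)$, every symbol has probability at least $1/D-\eta$ of being $F_i(v)$, for all but at most one $i$. At time $T(v')$, the posterior mean of $H(v,v')$ is consequently at least

$$\frac1D\sum_{i\in I}e^{-x_i}-\eta w-1.$$

List the marked nodes in order of marking, breaking ties by a fixed rule. The time at which the $r$-th node is marked is a stopping time, and the history at that time determines the node and the numbers $x_i$. Given this history, the number of hits on its incoming edge is a sum of at most $w$ independent indicators. By Hoeffding's inequality, (7) fails for this edge with probability at most $\beta/M$. A union bound over $r\le M$ completes the proof. ∎

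### B. The Lower Bound

We first choose a weight for each stage.

**Lemma 4.** *Let $k<m$ and $\epsilon'<E_k$. There are weights $\lambda_j\ge1$ and a number $\delta>0$ such that*

$$\sum_j\lambda_j(1-e^{-x_j})\le\sum_j\lambda_jc_j-\delta$$

*whenever $x_j\ge0$, $\sum_jx_j\le\epsilon'$, and at most $k$ of the $x_j$ are nonzero.*

*Proof.* If $\sum_jc_j\ge k$, take $\lambda_j=1$ and $\delta=ke^{-\epsilon'}$.

Otherwise, take $\lambda_j=1/(1-\max\{c_j,\theta\})$, with sorted values $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$. Equations (2) and (3) give

$$E_k=\sum_{j\le k}\ln\lambda_{(j)},\qquad \sum_j\lambda_jc_j=\sum_{j\le k}(\lambda_{(j)}-1).$$

The function $\psi(\lambda)=\lambda-1-\ln\lambda$ is nonnegative and increasing for $\lambda\ge1$. From $\lambda e^{-x}\ge1+\ln\lambda-x$ we get $\lambda(1-e^{-x})\le x+\psi(\lambda)$. Applying this to the nonzero $x_j$ yields

$$\sum_j\lambda_j(1-e^{-x_j})\le\epsilon'+\sum_{j\le k}\psi(\lambda_{(j)})=\sum_j\lambda_jc_j-(E_k-\epsilon').$$

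Take $\delta=E_k-\epsilon'$. ∎

The hard task is stated for numeric tuples: the aggregator must name an attribute whose mean over the users is small.

**Theorem 3.** *Let $k<m$, $\epsilon'<E_k$ and $\beta\in(0,1)$. There are $n$, $d$, a threshold $\tau$, and a finite family of datasets of $n$ tuples in $[0,1]^d$ with the following properties.*

1. *A protocol with schedule $(\epsilon_1,\dots,\epsilon_m)$ and $m$ rounds outputs an attribute with mean at most $\tau$ with probability at least $1-\beta$, on every dataset in the family.*
2. *On a uniformly random dataset from the family, every $(\epsilon',k)$-protocol does so with probability at most $\beta$.*

*Proof.* Take $\lambda_j$ and $\delta$ from Lemma 4, and divide both by $\sum_j\lambda_j$, so that the weights sum to one. Let $B=\sum_j\lambda_j(1-c_j)$. Choose an integer $D\ge2$ large enough, and then $\eta>0$ and $\tau$, so that

$$\frac B{D-1}<\tau<\frac{B+\delta}D-\eta. \tag{8}$$

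Use the tree of depth $m$ in which the edges leaving each node are labeled by all vectors in $\{1,\dots,D\}^n$. Every edge has $I=\{1,\dots,n\}$, so $w=n$. The attributes are the leaves. For a leaf $z$ with path $v_0,\dots,v_m$ and edge labels $z_1,\dots,z_m$, define

$$t_i[z]=\sum_{j=1}^m\lambda_j\,\mathbf 1\{z_{j,i}=F_i(v_{j-1})\}.$$

The mean of attribute $z$ is $\frac1n\sum_j\lambda_jH(v_{j-1},v_j)$. The family consists of the datasets obtained from all possible tables.

The tuple $t_i$ determines $F_i(v)$ at every internal node $v$. Indeed, among the leaves below $v$ that minimize $t_i$, the $i$-th symbol of the next edge takes every value except $F_i(v)$. Thus uniform tables give a uniform dataset, and user $i$ can compute her table from her tuple. On tuples outside the family, let her use an arbitrary fixed table.

*The protocol.* In round $j$, at the current node $v$, user $i$ reports a random symbol. She gives relative weight $e^{-\epsilon_j}$ to $F_i(v)$ and weight $1$ to every other symbol. This report has budget $\epsilon_j$. The $n$ reports label the next edge. Regardless of the past, each report is a hit with probability

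$$\frac{1-c_j}{D-c_j}\le\frac{1-c_j}{D-1}.$$

The hits are therefore independent, and the expected mean of the final attribute is at most $B/(D-1)$. Hoeffding's inequality and (8) prove the first claim for large $n$.

*The lower bound.* Apply Lemma 3 to an $(\epsilon',k)$-protocol, with $N=nk$. Let $v_0,\dots,v_m$ be the path to its output, and let $x_{i,j}$ be the budget spent by user $i$ at times in $(T(v_{j-1}),T(v_j)]$. These intervals are disjoint. For each user, the $x_{i,j}$ therefore sum to at most $\epsilon'$, and at most $k$ of them are nonzero. Lemma 4 gives

$$\sum_j\lambda_je^{-x_{i,j}}\ge B+\delta.$$

By (7), with probability at least $1-\beta$, the output attribute has mean at least

$$\frac{B+\delta}D-\eta-\frac1n-\sqrt{\frac{\ln(M/\beta)}{2n}}.$$

Since $M=O(n^2)$ with the other parameters fixed, this exceeds $\tau$ for large $n$. ∎

In particular, every $(\epsilon',k)$-protocol has simulation error at least $1-2\beta$ in total variation on some dataset. We can now establish Table I.

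**Corollary 1.**

1. *For $k<m$, the $(\epsilon',k)$-protocols simulate all protocols with schedule $(\epsilon_1,\dots,\epsilon_m)$ if and only if $\epsilon'\ge E_k$. For $k=1$, this condition is*
$$\sum_{j=1}^m(1-e^{-\epsilon_j})\le1-e^{-\epsilon'}.$$
2. *For $\epsilon>0$, the $(\epsilon',k)$-protocols simulate all $\epsilon$-splitting protocols if and only if*
$$\epsilon\le k(1-e^{-\epsilon'/k}).$$
3. *For every $\epsilon>0$ and $k\ge1$, some $(\epsilon,k+1)$-protocol is not simulated by any $(\epsilon,k)$-protocol.*

*Proof.* The first claim follows from Theorems 1 and 3.

In the second, sufficiency is Theorem 2. For necessity, split $\epsilon$ into $m>k$ equal parts. By the first claim, a simulation requires $m(1-e^{-\epsilon/m})\le k(1-e^{-\epsilon'/k})$. Let $m\to\infty$.

For the third, take $m=k+1$ and $\epsilon'=\epsilon$ in the same condition. It fails, because $m(1-e^{-\epsilon/m})=\int_0^\epsilon e^{-x/m}\,dx$ is strictly increasing in $m$. ∎

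For example, two reports of budget $0.25$ are worth one report of budget about $0.584$. Two reports of budget $0.5$ are worth one of budget about $1.546$. Two reports of budget $\ln2$ cannot in general be replaced by one report of any finite budget.

## V. Users Drawn from a Population

Suppose now that the tuples are independent samples from a distribution, and that the task depends only on this distribution. Theorems 1 and 2 still apply. In particular, for $\epsilon<1$, one report of budget $-\ln(1-\epsilon)$ suffices with no additional users.

For larger $\epsilon$, the aggregator can recruit more users, at the factor $O(e^\epsilon)$ given by [4]. We show that nearly all of this factor is necessary.

**Theorem 4.** *There is an absolute constant $C$ for which the following holds. Let $\epsilon'\ge\epsilon\ge1$, let $R\ge1$ be an integer, and put*

$$K=\lfloor e^{\epsilon-6}\rfloor,\qquad w=\big\lceil C\big(\epsilon+\ln(R\epsilon')\big)\big\rceil.$$

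*Suppose that $w\le K/20$. There is a task on a finite family of distributions such that:*

1. *An $(\epsilon,2)$-protocol with $Rw$ users and $2R$ rounds succeeds with probability at least $0.99$ on every distribution in the family.*
2. *Every $(\epsilon',1)$-protocol with at most $RK/10$ users succeeds with probability at most $0.01$ on a uniformly random distribution from the family.*

*Proof.* Use $K$ binary tables on a tree of depth $2R$, whose levels form $R$ stages. The first edge of a stage selects a set $I\subseteq\{1,\dots,K\}$ of size $w$ and carries no symbols. The second edge carries this set and selects a bit $z_i$ for every $i\in I$.

A user holds $(i,F_i)$, where her *type* $i$ is uniform in $\{1,\dots,K\}$. The family contains one such distribution for each choice of tables. The task is to output a leaf whose path has at most $w/4$ hits in every stage.

*The protocol.* Each stage uses $w$ new users. They first announce their types by $K$-ary randomized response with budget $\epsilon-3$. The aggregator takes the announced types as $I$, pads this set to size $w$, and moves to the corresponding node $v$. Each user then reports $1-F_i(v)$, for her true type $i$, by binary randomized response with budget $3$. For each announced type, the aggregator uses the bit of the first user who announced it. The remaining bits are arbitrary.

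Call a user *bad* if her announcement is false, if it repeats an earlier announcement in the stage, or if her bit is flipped. There are at most as many hits as bad users. Given the types and coins of the earlier users, a user is bad with probability at most

$$Ke^{3-\epsilon}+w/K+e^{-3}\le0.15.$$

By the Azuma–Hoeffding inequality, the protocol fails with probability at most $Re^{-w/50}$. This is at most $0.01$ when $C$ is large.

*The lower bound.* Reveal each user's type together with her report, which can only help the aggregator. Types are independent of the tables, so Lemma 3 applies with

$$D=2,\qquad N=\lfloor RK/10\rfloor,\qquad \eta=1/20,\qquad \beta=0.005.$$

Here $\ln M=O(\epsilon+\ln(R\epsilon'))$. For large $C$, we therefore have

$$1+\sqrt{\tfrac w2\ln(M/\beta)}\le w/20,\qquad Me^{-w/20}\le0.005.$$

Let $(v,v')$ be the second edge of a stage on the output path. Let $h$ be the number of types in $I$ that report at times in $(T(v),T(v')]$. If (7) holds, the stage has at least $(w-h)/2-w/10$ hits. Success then requires $h\ge0.3w$.

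When a node of odd depth is marked, its set $I$ is known, and the types of later users are still independent and uniform. We extend the sequence of types past time $N$ if necessary. Among the next $\lceil K/10\rceil$ users, the expected number with a type in $I$ is at most $0.15w$, since $K\ge20$. By the Chernoff bound, this number reaches $0.3w$ with probability at most $e^{-w/20}$. Take a union bound over the at most $M$ marked nodes, as in Lemma 3.

Outside events of total probability $0.01$, success thus requires each of the $R$ intervals $(T(v),T(v')]$ to be longer than $K/10$. The intervals are disjoint, and $N\le RK/10$, so this is impossible. ∎

Take $\epsilon$ large, $\epsilon'=3\epsilon$ and any $R\le e^\epsilon$. The ratio between the two numbers of users is then $\Omega(e^\epsilon/\epsilon)$. The same holds for the expected number of users, by Markov's inequality and truncation. Hence the bound of [4] is optimal up to a factor $O(\epsilon)$, and $R=1$ shows this with two rounds. Even with the doubly exponential budget $\epsilon'=\exp(e^{\epsilon/2})$, the ratio is $\Omega(e^{\epsilon/2})$.

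## VI. Stochastic Gradient Descent with One Report per User

Consider the SGD algorithm of [1], modified so that each user takes part in $m\ge2$ iterations with budget $\epsilon_0=\epsilon/m$ each. Let $c=1-e^{-\epsilon_0}$, and assume that $mc<1$. This holds for every $m$ if $\epsilon\le1$.

At this budget, a report consists of one random coordinate of the clipped gradient, perturbed by the Piecewise Mechanism. Its density is constant on a window determined by the true value, and is lower by the factor $e^{-\epsilon_0}$ on the rest of the output interval. In the notation of (4), $f$ indicates that the output misses the window, and $G=e^{\epsilon_0/2}$. The randomizer $q_s$ has the same window and lowers the density outside it by the factor $1-s$. The distribution $q_0$ is uniform.

For $k=1$, the simulation in Theorem 1 has a single voucher. Before the user's $j$-th participation, its face value is $s=(m-j+1)c$, and $p_1=1/(m-j+1)$. The voucher is nonempty exactly when plan 2 has been chosen at every earlier participation. By (6), its conditional probability of being nonempty is

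$$\frac{m-j+1}m\,e^{\nu\epsilon_0},$$

where $\nu$ is the number of her earlier simulated reports that missed their windows. Substituting this into Line 4 of Algorithm 1 gives Algorithm 2.

> **Algorithm 2: A User's $j$-th Participation in SGD.**
>
> 1. Let $s=(m-j+1)c$.
> 2. If the user has not yet been contacted, contact her with probability $Z_s/(m-j+1)$.
> 3. If she is not contacted now, the aggregator draws the report from $q_0$.
> 4. Otherwise, the aggregator sends her the current model, the models at her earlier participations, and the reports it invented for her. She computes $\nu$. With probability $e^{-\nu\epsilon_0}Z_{mc}/Z_s$ she samples her report from $q_{mc}$, and otherwise from $q_0$.
> 5. The aggregator uses the report as in the original algorithm.

**Corollary 2.** *Algorithm 2 contacts each user at most once and satisfies $\ln\frac1{1-mc}$-LDP. For every dataset, loss function and learning schedule, the sequence of models has exactly the same distribution as in SGD with $m$ participations per user.*

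This is Theorem 1 with $k=1$. The contacted user evaluates at most $m$ gradient coordinates, as she would have done in the original algorithm. No convexity is needed, so the result covers neural networks as well as the regression and classification models of [1].

## VII. Related Work

Local privacy was formalized by Kasiviswanathan et al. [2], and Duchi et al. [3] developed minimax theory for protocols with one report per user. Much subsequent work optimizes that single report. Examples include extremal mechanisms [12], the Piecewise and Hybrid Mechanisms [1], optimal mechanisms for unit vectors [13], and recent optimality results for a numeric attribute [14], [15]. Our results concern how reports are distributed over time, and they apply to arbitrary randomizers.

The closest work is that of Joseph et al. [4]. Besides the simulation described in Section I, they prove lower bounds in terms of the factor by which the sum of a user's budgets exceeds her overall privacy loss. Joseph, Mao and Roth [5] obtain an exponential separation between sequential and full interaction. Both separations use protocols whose budgets sum to far more than $\epsilon$. Ours hold for protocols that obey ordinary composition. Duchi and Rogers [11] show that interaction does not improve the order of the minimax risk in several estimation problems.

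Several of our ingredients have precedents. The use of a data-independent component of a randomizer follows [4] and [6]. Resolving two fractional resources into one spent resource and one remainder is inspired by pivotal sampling [8], and the induction in Theorem 1 is a standard majorization argument [9]. The additional step here is Lemma 2, which keeps such a resource usable after conditioning on the transcript, for all possible tuples at once. Our hard instances follow the pattern of pointer jumping [4], [16], and marking heavy nodes is in the spirit of the likely-query argument of Impagliazzo and Rudich [10].

## VIII. Conclusion

We determined the exact privacy budget needed to replace adaptively requested reports by fewer reports from the same users. The quantity conserved in this exchange is $1-e^{-\epsilon}$. Reporting once is almost free for small budgets, and it ceases to be universally possible at $\epsilon=1$.

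The lower bounds are worst-case statements over tasks, and their instances have exponentially many attributes. They do not show that repeated participation improves any particular regression algorithm. For users drawn from a population, a factor $O(\epsilon)$ remains between the upper and lower bounds. Closing this gap, and finding the exact exchange rate for approximate LDP, remain open.
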